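# With a Universal Penalty, Averaged Debiased Graphical Lasso Estimators Can Diverge on Irrepresentable Sub-Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse inverse covariance matrix can be estimated in one round of communication by averaging debiased graphical lasso estimators. We show that adding machines can make this average diverge, even under the irrepresentable condition. Each of $M$ machines has $n\gg\log p$ samples of $p$ variables and uses the penalty $\beta\sqrt{\log p/n}$. For every fixed $\beta$ above an absolute constant, every $a\in(0,1)$ and every small $\delta>0$, we construct a well-conditioned mixture of two Gaussians with bounded degree and a fixed irrepresentability margin. The degree and the margin depend on $\beta,a,\delta$. The average attains its usual entrywise rate when $M\le p^{a-\delta}$. When $p^{a+\delta}\le M\le p$ and $n\le p^{1-a/2-\delta}$, its error exceeds $p^{2-a-\delta}/n^2$ and tends to infinity. A variant of the example attains, up to an arbitrarily small power of $p$, the largest error possible with no irrepresentability assumption, when $n$ is polynomially smaller than $p$.

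## 1. Introduction

When a dataset is too large or too sensitive to be pooled, a simple strategy is to compute an estimate on each machine and average the results. The usual explanation of the limits of this strategy is bias. The variance falls as machines are added, the bias stays, and the error levels off. On this account, extra machines are at worst useless.

For sparse inverse covariance matrices, Arroyo and Hou [1] proposed averaging debiased graphical lasso estimators. With $p$ variables, $M<p$ machines, $n$ samples per machine and at most $d$ non-zeros per row, their entrywise error bound has order

$$\sqrt{\frac{\log p}{Mn}}+\frac{d\log p}{n}. \tag{1}$$

They assume sub-Gaussian data, some regularity, and the irrepresentable condition with a margin $\alpha$. Their penalty has order $\sqrt{\log p/n}$.

The theory behind (1) takes the multiplier $\beta$ in $\lambda=\beta\sqrt{\log p/n}$ proportional to $1/\alpha$, which is unknown. The simulations in [1] show little sensitivity to $\beta$. Moreover, the lasso and nodewise estimators achieve their estimation rates with a *universal* multiplier, meaning one that depends only on tail and eigenvalue bounds [4, 5]. It is natural to hope that (1) also holds with a universal multiplier.

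In this paper, we show that this improvement is impossible. For any prescribed large $\beta$, we construct a sub-Gaussian distribution that satisfies all four assumptions of [1], with constants that depend on $\beta$ but not on $n$ or $p$. A single machine estimates it at the usual rate, and so does the graphical lasso on the pooled data. However, a rare sampling fluctuation starts a cascade of false edges that ends with almost $p$ of them in one row. When $p$ is large enough relative to $n$, the average diverges once there are enough machines to observe this fluctuation.

### 1.1 Related Work

Ravikumar et al. [2] proved entrywise rates for the graphical lasso under irrepresentability, with a penalty equal to $8/\alpha$ times the noise level. The debiased estimator is due to Janková and van de Geer [3]. Without irrepresentability, the guarantees in [4, 6] restrict the total number of edges, and [4] notes that a guarantee under a degree condition alone is missing. Our examples rule out such a guarantee for universal penalties.

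The negative examples in [7, 8] concern model selection when irrepresentability fails. Here it holds, and the estimates themselves diverge. Averaging of debiased estimators was introduced for regression in [9]. The lower bound for averaging in [10] shows that bias can persist, whereas our error passes from vanishing to diverging as $M$ grows. We read $\ell_1$ optimality conditions as a network of threshold units, a viewpoint familiar from sparse coding [11].

### 1.2 Outline

Section 2 describes the estimator and the construction. Section 3 states the lower bounds and a matching upper bound. Section 4 discusses their scope. All proofs are in the appendix.

## 2. Distributed estimation in a model that amplifies false edges

The observations are i.i.d. and centered, with covariance $\Sigma=\Theta^{-1}$. Let $\mathcal S$ be the support of $\Theta$, including the diagonal. We write $\|\cdot\|_\infty$ for the largest absolute entry, $\|\cdot\|$ for the spectral norm, and $|||\cdot|||$ for the largest absolute row sum.

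Machine $m$ forms its second moment matrix $\hat\Sigma_m$ and computes

$$\hat\Theta_m=\arg\min_{\Omega\succ0}\Big\{\operatorname{tr}(\Omega\hat\Sigma_m)-\log\det\Omega+\lambda\sum_{i\ne j}|\Omega_{ij}|\Big\},\qquad \hat\Theta^d_m=2\hat\Theta_m-\hat\Theta_m\hat\Sigma_m\hat\Theta_m .$$

The hub forms $\bar\Theta=M^{-1}\sum_m\hat\Theta_m^d$. In the sparse version of [1], a machine sends an entry only if its magnitude exceeds $\rho(\hat\Theta_{ii}\hat\Theta_{jj}+\hat\Theta_{ij}^2)^{1/2}$. The hub then thresholds the average at a level $\tau$, using the same formula with the averaged matrix.

**Constants.** Put $\eta=10^{-3}$. The construction has three inputs, $\delta\in(0,1)$ and $0<u_0<u_1\le\eta$. Define

$$\omega=u_1-u_0,\qquad \varepsilon=\omega/10,\qquad r=\lceil27/\varepsilon^2\rceil,\qquad\gamma=(1,1,-2).$$

Choose a power of three $q$ so large that

$$k:=\lfloor\varepsilon^2q/(1458r)\rfloor\ge(rq)^{1-\delta/2},\qquad 54^2r/q\le\varepsilon .$$

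Next choose a sufficiently large power of three $q'$, and set

$$\alpha_0=\frac{u_0}{\sqrt{3q'}},\qquad \vartheta=\frac q{q'},\qquad r'=\Big\lceil\frac{864\sqrt{3q'}}{\varepsilon\omega}\Big\rceil .$$

Last, choose a sufficiently small $\psi>0$. None of these choices depends on $p$ or $n$.

**Two-valued matrices.** Write $q=3^{e+1}$. Let $G$ be the $q\times q$ matrix indexed by $\mathbb F_3^e\times\mathbb F_3$ with entries

$$G_{(x,y),(x',y')}=-2\cos\big(2\pi(\langle x,x'\rangle+y+y')/3\big).$$

In each row and column, a third of the entries equal $-2$ and the rest equal $1$. Thus the entries have mean zero, but their signs have mean $1/3$. By orthogonality of characters, $GG^T$ has entries $2q\,\mathbb I(x=x')\cos(2\pi(y-y')/3)$, so $\|G\|^2=3q$. Let $G'$ be the corresponding matrix of size $q'$. We number the rows and columns of both matrices arbitrarily.

**Variables.** Take a tree with leaves at level $1$ and root at level $T\ge3$. The children of each internal node form $q$ *groups*. A group has $r'$ nodes at level $1$ and $r$ nodes at higher levels. A group $g$ has a parent $\pi(g)$ and a label $c(g)\in[q]$ that distinguishes it from its sibling groups.

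The variables lie on two *sides*, $V=\bigcup_s V_s$ and $U=\bigcup_s U_s$, where $s$ is the level. They are divided into the following *cells*.

- A node $\nu$ of level $s\ge2$ has a cell $V(\nu)\subset V_s$ of size $q$.
- A leaf $\nu$ has cells $V(\nu)\subset V_1$ and $U^0(\nu)\subset U_0$ of size $q'$, and a cell $V^0(\nu)\subset V_0$ of size $q'^2$.
- For each group $g$ of level $s\ge1$ and word $w\in[k]^{s-1}$, there is a cell $\{(g,w,z):z=1,2,3\}\subset U_s$.

We also divide the variables into *classes*. At level $0$ the classes are singletons. In $U_s$ with $s\ge2$, a class is the union of the $k$ cells that differ only in the last letter of $w$. Every other class is a single cell.

**The matrix.** Define $N$ by the following table, with all other entries zero. In a subscript of $G$ or $G'$, a variable stands for its position in its cell.

| Type | Row $i$ | Column $l$ | $N_{il}$ |
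|---|---|---|---|
| 1 | in $V(\nu)$, $\nu$ a leaf | in $V^0(\nu)$ | $(1-\alpha_0)G'_{i1}/(2q'^2)$ |
| 2 | in $V(\pi(g))$, $g$ of level 1 | in $V(\nu)$, $\nu\in g$ | $\varepsilon G_{i,c(g)}/(2q')$ |
| 3 | in $V(\pi(g))$, $g$ of level $\ge2$ | in $V(\nu)$, $\nu\in g$ | $3G_{i,c(g)}/(rq)$ |
| 4 | $(g,\emptyset,z)\in U_1$ | in $U^0(\nu)$, $\nu\in g$ | $\gamma_z/(16q')$ |
| 5 | $(g,wb,z)$, $b\in[k]$ | $(g_0,w,z_0)$, $\pi(g_0)\in g$ | $9\gamma_z/q$ |

For a leaf $\nu$, call $V^0(\nu)\times U^0(\nu)$ the *source pairs* and $V(\nu)\times U^0(\nu)$ the *trigger pairs*. Their union is the *base rectangle* of $\nu$. Set

$$\Theta^\circ=(I-N)(I-N)^T,\qquad \Theta=\Theta^\circ+\psi J.$$

Here $J$ equals $-1$ on source pairs and their transposes, $1$ on same-class pairs where $\Theta^\circ$ vanishes, and $0$ elsewhere. Trigger pairs are not edges of $\Theta$. Given $p$, we take the largest $T$ that fits and add isolated variables of variance one.

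**The distribution.** Let $A$ be the symmetric matrix equal to $G'/\sqrt{3q'}$ on each block of trigger pairs, and zero outside these blocks and their transposes. Then $\|A\|=1$. Each observation is drawn from

$$\tfrac12\mathcal N(0,\Sigma+A/2)+\tfrac12\mathcal N(0,\Sigma-A/2), \tag{2}$$

which has covariance $\Sigma$.

The idea is as follows. Shrinkage of the source edges brings a third of the trigger pairs close to entering the estimate, and an excess of samples from the first component of (2) pushes them in. Since $N^2=0$, the linear effects measured by the irrepresentable condition die after one level. False edges, however, replace zero-mean patterns by their signs. These have non-zero mean and pass to the next level.

## 3. Theoretical results

We use the four assumptions of [1], with $\Gamma=\Sigma\otimes\Sigma$ and all constants independent of $n$ and $p$.

- **(A1)** $\max_{e\notin\mathcal S}\|\Gamma_{e\mathcal S}\Gamma_{\mathcal{SS}}^{-1}\|_1\le1-\alpha$ for some $\alpha>0$.
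- **(A2)** The eigenvalues of $\Sigma$ lie in $[1/L,L]$.
- **(A3)** The observations are centered vectors with bounded sub-Gaussian norm.
- **(A4)** $|||\Sigma|||$ and $|||\Gamma_{\mathcal{SS}}^{-1}|||$ are bounded.

Our main tool is deterministic. It says that the graphical lasso for this model acts as a switch.

**Lemma 1.** *For all large $p$, the construction has the following properties, with constants depending only on $\delta,u_0,u_1$.*

1. *(A1), (A2) and (A4) hold, with $\alpha=\alpha_0/2$ and $\|\Sigma-I\|\le3\varepsilon$. The degree $d$ is bounded, and the non-zero entries of $\Theta$ are bounded away from zero.*
2. *Let $\lambda$ be sufficiently small, and let $\hat\Theta$ be the graphical lasso for a positive semidefinite input*
$$\hat\Sigma=\Sigma+\lambda(uA/2+\Xi). \tag{3}$$
*Suppose that $|u|\le\eta$, $\|\Xi\|_\infty\le\eta$, and $\Xi$ has Frobenius norm at most $1$ on each base rectangle.*
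   - *(Quiet case.) If $|u|\le u_0$, then $|||\hat\Theta-\Theta|||=O(\lambda)$.*
   - *(Active case.) If $u\ge u_1$, then each row of $\hat\Theta$ indexed by $V_T$ has at least $p^{1-\delta}$ false edges of magnitude at least $\lambda$.*

In the theorems, $p\to\infty$, $n/\log p\to\infty$, and $\lambda=\beta\sqrt{\log p/n}$ with $\beta$ fixed. All bounds hold with probability tending to one.

Call a sequence of distributions *regular* if it satisfies (A1)–(A4) with $L=2$ and an absolute sub-Gaussian constant, has bounded degree, and has non-zero entries of $\Theta$ bounded away from zero.

**Theorem 1.** *There is an absolute constant $\beta_0$ with the following property. Let $\beta\ge\beta_0$, $0<a<1$ and $0<\delta<\min(a,1-a)$. There is a regular sequence of distributions of the form (2), depending on $\beta,a,\delta$ but not on $n$ or $M$, such that:*

1. *If $M\le p^{a-\delta}$, then $\max_m\|\hat\Theta_m-\Theta\|_\infty=O(\lambda)$ and*
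$$\|\bar\Theta-\Theta\|_\infty=O\Big(\sqrt{\frac{\log p}{Mn}}+\frac{\log p}n\Big).$$
2. *If $p^{a+\delta}\le M\le p$ and $n\le p^{1-a/2-\delta}$, then*
$$\|\bar\Theta-\Theta\|_\infty\ge\frac{p^{2-a-\delta}}{n^2}\ge p^\delta .$$
*The same lower bound holds for the thresholded estimator, with any local thresholds $\rho\le1$ and hub threshold $\tau\le1/2$.*

The transition can therefore be placed at any power $p^a$ inside the range $M<p$ allowed in [1]. Part 1, applied to one machine with $Mn$ samples, shows that the pooled graphical lasso with the same $\beta$ keeps the rate $\sqrt{\log p/(Mn)}$. The failure is caused by splitting and averaging.

Using several independent copies of the model makes the failure occur on every machine.

**Theorem 2.** *For every $\beta\ge\beta_0$ and $0<\delta<1/2$, there is a regular sequence of distributions, depending on $\beta,\delta$, such that for $n\le p^{1-2\delta}$ and $1\le M\le p$,*

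$$\min_m\|\hat\Theta_m-\Theta\|_\infty\ge\frac{p^{1-\delta}}n,\qquad \|\bar\Theta-\Theta\|_\infty\ge\Big(\frac{p^{1-\delta}}n\Big)^2 .$$

The exponents cannot be increased, even if (A1) and (A4) are dropped.

**Theorem 3.** *Assume (A2), (A3), bounded degree and $M\le p$. If $\beta$ exceeds a constant depending only on the sub-Gaussian norm, then*

$$\max_m\|\hat\Theta_m-\Theta\|_\infty=O(\lambda+\lambda^2p),\qquad \|\bar\Theta-\Theta\|_\infty=O\Big(\sqrt{\frac{\log p}{Mn}}+\lambda^2p+\lambda^4p^2\Big).$$

Consider a large universal penalty, with $n$ polynomially smaller than $p$. Up to arbitrarily small powers of $p$, the worst errors are then $p/n$ for the graphical lasso and $(p/n)^2$ for the debiased average. Assuming (A1) and (A4) with unspecified constants changes neither exponent.

## 4. Discussion

We have shown that the rate (1) does not extend to universal penalties, and that additional machines can turn a consistent estimator into a divergent one. This does not contradict [1] when its penalty is read as having a multiplier large enough in terms of $\alpha$. It shows that such a qualification is needed even for consistency.

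The degree and the margin in our examples depend on $\beta$. The constants are very large, so the results are asymptotic and we report no simulations. The mixture in (2) is used to move all triggers together, and we do not settle whether Gaussian data can behave in the same way under (A1).

In Theorem 1, all but a vanishing fraction of the machines are in the quiet case. The entrywise median is therefore consistent in that example. This gives a reason to consider robust aggregation [16] even when all machines are honest and identically distributed.

## 5. Appendix

We write $x=y\pm b$ for $|x-y|\le b$, and omit the machine index where possible. The optimality conditions are

$$\hat\Theta^{-1}=\hat\Sigma+\lambda Z,$$

where $Z_{ii}=0$, $|Z_{ij}|\le1$, and $Z_{ij}=\operatorname{sign}\hat\Theta_{ij}$ at non-zero off-diagonal entries. With $E=\hat\Theta-\Theta$ and $D=\hat\Theta^{-1}-\Sigma$, we have

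$$E=-\Theta D\hat\Theta. \tag{4}$$

If $\Sigma$ is block diagonal and $\|\hat\Sigma-\Sigma\|_\infty\le\lambda$, the blockwise solutions together satisfy these conditions (see also [13]). We may thus treat independent copies separately. Isolated variables have error $O(\lambda)$ and will be ignored.

**Properties of $N$.** Columns in the same cell are equal. Each non-zero column has exactly one class as its support, one level higher, and sums to zero on every cell. Hence $N$ annihilates every vector with zero cell sums. In particular,

$$N^2=0,\qquad \Sigma^\circ:=(\Theta^\circ)^{-1}=(I+N)^T(I+N).$$

Let $\Pi$ keep the same-class entries of a matrix and set the others to zero. Above level $0$, each class is a union of cells. Therefore, for every matrix $F$,

$$N\,\Pi(NF)=0,\qquad \Pi(FN^T)N^T=0. \tag{5}$$

The matrix $N$ consists of blocks with disjoint row sets and disjoint column sets, one for each class above level $0$. Direct calculation gives the following upper bounds.

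| Type | Squared block norm | Absolute column sum | Absolute row sum over one class |
|---|---|---|---|
| 1 | $1/(2q')$ | $2/(3q')$ | $1/q'^2$ |
| 2 | $3\varepsilon^2r'q/(4q')$ | $2\varepsilon q/(3q')$ | $\varepsilon$ |
| 3 | $27/r$ | $4/r$ | $6/r$ |
| 4 | $3r'/(128q')$ | $1/(4q')$ | $1/(8q')$ |
| 5 | $1458rk/q$ | $36k/q$ | $54/q$ |

Since $r'=O(\sqrt{q'})$, for large $q'$ we have $\|N\|\le\varepsilon$, and all sums in the table are at most $\varepsilon$. Columns in $V_0\cup V_1\cup U_0$ have absolute sum at most $\vartheta$. We also take $q'$ large enough that $\vartheta\le\varepsilon$ and $28\vartheta\le\alpha_0$.

For any matrix $X$, define $H=(I+N)X(I+N)^T$ and $Y=H-X$. Using $N^2=0$,

$$Y=NX+XN^T+NXN^T=NX+HN^T=XN^T+NH. \tag{6}$$

Within one side, $\mathcal S$ consists of the same-class pairs and the supports of $N$ and $N^T$. Say that a pair on that side *precedes* $(i,j)$ if its row and column levels are at most those of $i$ and $j$, with at least one strict inequality.

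**Lemma 2.** *Let $i,j$ lie on one side, with $(i,j)\notin\mathcal S$. Suppose that at all preceding pairs, $X=0$ outside $\mathcal S$ and $|H|\le\mu$ on $\mathcal S$. Then $|Y_{ij}|\le2\varepsilon\mu$.*

*Proof of Lemma 2.* By transposition, assume that the levels $t$ of $i$ and $s$ of $j$ satisfy $t\ge s$. Index blocks by levels, with blocks at negative levels equal to zero. Then

$$Y_{t,s}=NX_{t-1,s}+X_{t,s-1}N^T+NX_{t-1,s-1}N^T .$$

*Case $t=s+1$.* The middle term vanishes, so $Y_{t,s}=NF$ with $F=X_{s,s}+X_{s,s-1}N^T$. The matrix $F$ is supported on same-class pairs, and $H_{s,s}-F$ has the form $NF'$. By (5), $NF=N\Pi(H_{s,s})$, whose entries are at most $\varepsilon\mu$. This did not use $(i,j)\notin\mathcal S$. It therefore also shows that $|X|\le2\mu$ at preceding pairs on adjacent levels.

*Case $t\ge s+2$.* Only the first term can be non-zero. Each column of $X_{t-1,s}$ is supported on at most one class, which gives the bound $2\varepsilon\mu$.

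*Case $t=s$.* The first two terms are supported on same-class pairs, so they vanish at $(i,j)$. By (5), the third equals $N\Pi(H_{s-1,s-1})N^T$. If each class at level $s-1$ lies in a single cell, this too is supported on same-class pairs. Otherwise rows $i,j$ of $N$ have type 5 and absolute sum at most $54r$. The entry is then at most $54r(54/q)\mu\le\varepsilon\mu$. ∎

*Proof of Lemma 1, part 1.* The degrees are bounded and the entries of $\Theta$ take finitely many values, uniformly in $T$. The matrices $\Sigma^\circ$ and $J$ have bounded absolute row sums, so a Neumann series gives $|||\Sigma-\Sigma^\circ|||=O(\psi)$. For small $\psi$, it follows that $|||\Sigma|||$ is bounded and $\|\Sigma-I\|\le3\varepsilon$.

The set $\mathcal S$ is the disjoint union of five sets: the same-class pairs, the supports of $N$ and $N^T$, the source pairs, and the transposed source pairs. Each is a union of rectangles with disjoint row sets and disjoint column sets. Restriction to such a set does not increase the spectral norm. For $X$ supported on $\mathcal S$, we obtain

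$$\|(\Sigma X\Sigma)_{\mathcal S}-X\|\le5\|\Sigma X\Sigma-X\|\le35\varepsilon\|X\|\le\tfrac12\|X\| .$$

Hence $\|X\|_\infty\le\|X\|\le2d\|(\Sigma X\Sigma)_{\mathcal S}\|_\infty$. This means $|||\Gamma_{\mathcal{SS}}^{-1}|||\le2d$, which completes (A4).

For (A1), let $X$ be supported on $\mathcal S$ with $|\Sigma X\Sigma|\le1$ on $\mathcal S$. We must bound $\Sigma X\Sigma$ outside $\mathcal S$. Since $\|X\|_\infty\le2d$, for small $\psi$ this matrix is entrywise within $\vartheta$ of

$$\Sigma^\circ X\Sigma^\circ=(I+N)^TH(I+N).$$

By the column sum bounds, it differs from $H$ by at most $\vartheta+3\varepsilon\|H\|_\infty$ everywhere. On base rectangles and their transposes, it differs by at most $\vartheta+3\vartheta\|H\|_\infty$.

Put $\mu=1+\vartheta+3\varepsilon\|H\|_\infty$, so that $|H|\le\mu$ on $\mathcal S$. At same-side non-edges, Lemma 2 gives $|H|\le2\varepsilon\mu$. On $V\times U$, the matrix $X$ is supported on source pairs, where $X=H$. Thus $|H|\le(1-\alpha_0)\mu$ on trigger pairs, $|H|\le\mu/8$ on $(V_0\cup V_1)\times U_1$, and $H=0$ at the other non-edges. The block $U\times V$ is treated in the same way.

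It follows that $\|H\|_\infty\le\mu$, and so $\mu\le2$. On source pairs we now have $|H|\le1+7\vartheta$. On trigger pairs, therefore,

$$|\Sigma X\Sigma|\le(1-\alpha_0)(1+7\vartheta)+7\vartheta\le1-\alpha_0/2 .$$

At all other non-edges, $|\Sigma X\Sigma|\le1/2$. This proves (A1).

*Proof of Lemma 1, part 2.* Put $X=E/\lambda$ and $W=uA/2+\Xi$, and define $H,Y$ as in (6). Then $\|W\|_\infty\le2\eta$ and $D=\lambda(Z+W)$. Let $\mathcal G=V\cup U$ in the quiet case and $\mathcal G=U$ in the active case. In Steps 1–4 we assume

$$\max_{j\in\mathcal G}\|E_{\cdot j}\|_1\le\psi/2. \tag{7}$$

Step 5 removes this assumption.

*Step 1: a threshold rule.* By (4),

$$E=-\Theta^\circ D\Theta^\circ-\psi JD\Theta^\circ-\Theta D(\psi J+E).$$

In columns of $\mathcal G$, the last two terms have entries $O(\psi\lambda)$, with a constant independent of $\psi$ and $T$. Multiply by $I+N$ on the left and by its transpose on the right. Since $N$ does not connect the two sides, in these columns

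$$H=-(I-N)^T(Z+W)(I-N)+O(\psi).$$

For small $\psi$ and $j\in\mathcal G$, the column sum bounds give

$$H_{ij}=-Z_{ij}-W_{ij}+e_{ij}, \tag{8}$$

where $|e_{ij}|\le7\varepsilon$ always and $|e_{ij}|\le7\vartheta$ on base rectangles. In particular, $H_{ij}=-Z_{ij}\pm3\eta$ and $|H_{ij}|\le2$.

At a non-edge, $X_{ij}$ has the sign of $\hat\Theta_{ij}$. Write $\operatorname{soft}(x)=\operatorname{sign}(x)(|x|-1)_+$. Then (8) gives

$$X_{ij}=-\operatorname{soft}(Y_{ij}+W_{ij}-e_{ij}). \tag{9}$$

Consequently, at non-edges with $j\in\mathcal G$,

$$|Y_{ij}|\le\tfrac12\ \Rightarrow\ X_{ij}=0,\qquad |Y_{ij}|\ge2\ \Rightarrow\ H_{ij}=\operatorname{sign}Y_{ij}\pm3\eta. \tag{10}$$

Apply Lemma 2 with $\mu=2$ and use induction on the sum of the two levels. This shows that $X$ vanishes at all same-side non-edges in $\mathcal G$. It remains to determine $X$ on $V\times U$, which we do level by level using (6) and (10).

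*Step 2: columns in $U_0$.* Let $j\in U^0(\nu)$, so that $Y_{\cdot j}=NX_{\cdot j}$. On $V_0$, the column $X_{\cdot j}=H_{\cdot j}$ vanishes outside $V^0(\nu)$. For $l\in V^0(\nu)$, assumption (7) gives $Z_{lj}=-1$, so

$$X_{lj}=1-\Xi_{lj}\pm7\vartheta .$$

On $V_1$, both $X_{\cdot j}$ and $H_{\cdot j}$ vanish outside $V(\nu)$. For $i\in V(\nu)$, put $v=u/\sqrt{3q'}$ and

$$X^*_{ij}=-\operatorname{soft}\Big(\frac{(1-\alpha_0)G'_{i1}+vG'_{ij}}2\Big).$$

Since soft thresholding is 1-Lipschitz, (9) yields

$$|X_{ij}-X^*_{ij}|\le|\Xi_{ij}|+q'^{-2}\sum_{l\in V^0(\nu)}|\Xi_{lj}|+14\vartheta .$$

In the quiet case $|v|\le\alpha_0$, so $X^*=0$. In the active case, $X^*_{ij}=v-\alpha_0$ when $G'_{i1}=G'_{ij}=-2$, and $X^*_{ij}=0$ otherwise. The first possibility covers one ninth of the pairs.

Let $x_\nu$ be the mean of $X$ over the trigger pairs of $\nu$. By Cauchy–Schwarz and the Frobenius bound on $\Xi$, each of the two noise terms above has mean at most $1/q'\le\vartheta$. Hence

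$$x_\nu=0\pm16\vartheta\quad\text{(quiet)},\qquad x_\nu=\frac{u-u_0}{9\sqrt{3q'}}\pm16\vartheta\quad\text{(active)}. \tag{11}$$

Also $|X_{ij}|\le1$ on trigger pairs. Thus $|Y_{ij}|\le\varepsilon$ for $i\in V_2$, and $X_{\cdot j}$ vanishes on $V_2$ and all higher levels.

*Step 3: columns in $U_1$.* For $j=(g,w,z)\in U_s$ with $s\ge1$, define

$$\mathcal A_j=\bigcup_{\nu\in g}V(\nu)\subset V_s,\qquad \mathcal B_j=V(\pi(g))\subset V_{s+1}.$$

Take $s=1$. On $V_0$, and then on $V_1$, we have $|Y_{ij}|=|(HN^T)_{ij}|\le1/4$, so $X_{ij}=0$. On $V_2$, only the term $NXN^T$ of (6) remains. It vanishes outside $\mathcal B_j$, and for $i\in\mathcal B_j$,

$$Y_{ij}=G_{i,c(g)}\gamma_z\,y_g,\qquad y_g=\frac\varepsilon{32}\sum_{\nu\in g}x_\nu .$$

Note that $r'\vartheta\to0$ as $q'\to\infty$. In the quiet case, (11) gives $|y_g|\le1/8$ for large $q'$. Then $X$ vanishes on $V\times U_1$, and by induction on every $V\times U_s$ with $s\ge1$.

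In the active case, (11) gives $y_g=3(u-u_0)/\omega+o(1)$ as $q'\to\infty$. Thus $2\le y_g\le1/\omega$. On $\mathcal B_j$ we obtain $|X_{ij}|\le5/\omega$ and

$$H_{ij}=\operatorname{sign}(G_{i,c(g)}\gamma_z)\pm3\eta. \tag{12}$$

On $V_3$ we have $|Y_{ij}|\le5\varepsilon/\omega=1/2$, so $X_{\cdot j}$ vanishes there and on higher levels.

*Step 4: propagation in the active case.* We claim that each $j\in U_s$, $s\ge1$, has two properties.

- On $V$, the column $X_{\cdot j}$ is supported on $\mathcal A_j\cup\mathcal B_j$, with $|X_{ij}|\le8$ on $\mathcal A_j$.
- On $V_{s+1}$, the column $H_{\cdot j}$ vanishes outside $\mathcal B_j$ and satisfies (12) on $\mathcal B_j$.

Step 3 proves the claim for $s=1$. Assume it at level $s-1$, and let $j=(g,w,z)\in U_s$. We go through the levels of the row $i\in V$.

Below level $s-1$, we get $Y_{ij}=X_{ij}=0$ successively. At level $s-1$, at most three indices $l$ with $N_{jl}\ne0$ have $i\in\mathcal A_l$. So $|Y_{ij}|\le3\cdot8\cdot18/q\le1/2$, and $X_{ij}=0$.

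At level $s$, we have $Y_{ij}=(HN^T)_{ij}$. Outside $\mathcal A_j$ this is zero, so $X_{ij}=H_{ij}=0$. On $\mathcal A_j$, equation (12) gives

$$Y_{ij}=\frac{9\gamma_z}q\sum_{c=1}^q\sum_{z_0=1}^3\big(\operatorname{sign}(G_{ic}\gamma_{z_0})\pm3\eta\big)=\gamma_z(3\pm81\eta).$$

Hence $H_{ij}=\operatorname{sign}\gamma_z\pm3\eta$ and $|X_{ij}|\le8$.

At level $s+1$, we have $Y_{ij}=(NH)_{ij}$. This vanishes outside $\mathcal B_j$. On $\mathcal B_j$ it equals $3G_{i,c(g)}(\operatorname{sign}\gamma_z\pm3\eta)$. This proves (12), and also

$$1\le|X_{ij}|\le8\qquad(i\in\mathcal B_j,\ s\ge2). \tag{13}$$

At level $s+2$, we have $|Y_{ij}|\le8\varepsilon$. Thus $X_{ij}=0$ there and above, which completes the induction.

*Step 5: removing (7).* Steps 1–4 show that, under (7), every column of $X$ in $\mathcal G$ has a bounded number of non-zero entries. These entries are bounded because $X=(I-N)H(I-N)^T$. So (7) implies

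$$\max_{j\in\mathcal G}\|E_{\cdot j}\|_1\le C\lambda\le\psi/4 \tag{14}$$

for small $\lambda$, with $C$ independent of $T$.

Now replace $\lambda$ by $t\lambda$, for $0<t\le1$, both in the penalty and in (3). Keep $u$ and $\Xi$ fixed. The input $(1-t)\Sigma+t\hat\Sigma$ remains positive semidefinite.

By duality [12], $\hat\Theta^{-1}$ is the unique determinant maximizer among positive definite matrices in $\Sigma+t\mathcal K$. Here $\mathcal K$ is the fixed compact set of matrices $\lambda(W+Z')$ with $Z'$ symmetric, zero on the diagonal, and $\|Z'\|_\infty\le1$. A positive definite feasible point exists: shrink the input slightly toward its diagonal. The determinant, extended by zero outside the positive definite cone, is continuous. Compactness and uniqueness therefore make $\hat\Theta$ continuous in $t$, with limit $\Theta$ at $t=0$.

The left side of (7) starts at zero and cannot take a value in $(\psi/4,\psi/2]$. Hence (7) and (14) hold at $t=1$. This proves the quiet case.

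In the active case, (13) applies to all of $V_T\times U_{T-1}$. The construction uses $O((rq)^T)$ variables, so maximality of $T$ gives $(rq)^T\gtrsim p$. Finally,

$$|U_{T-1}|=3qk^{T-2}\gtrsim p^{1-\delta/2},$$

which exceeds $p^{1-\delta}$ for large $p$. ∎

The next lemma converts false edges into large entries. It also covers machines that are neither quiet nor active.

**Lemma 3.** *Consider any input allowed in Lemma 1, part 2, with $|u|\le\eta$. For an index $h$, put $\phi=\lambda\sum_{i\ne h}|\hat\Theta_{ih}|$. For a constant $C$,*

$$\hat\Theta_{hh}\le C(1+\phi),\qquad \hat\Theta^d_{hh}\le C-\phi^2/4 .$$

*If $\phi\ge1$, then also $\|\hat\Theta-\Theta\|_\infty\ge\phi/C$.*

*Proof of Lemma 3.* Let $\theta=\hat\Theta_{\cdot h}$. By (4),

$$\theta_h\le\Theta_{hh}+2|||\Theta|||(\lambda\theta_h+\phi),$$

which gives the first bound for small $\lambda$.

The optimality conditions give $(\hat\Sigma\theta)_h=1-\phi$. By Cauchy–Schwarz and $\hat\Sigma_{hh}\le2$,

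$$\hat\Theta^d_{hh}=2\theta_h-\theta^T\hat\Sigma\theta\le2\theta_h-(1-\phi)^2/2 .$$

The second bound follows after enlarging $C$.

Finally, $(\Sigma E)_{hh}=-\phi-\lambda(W\theta)_h$. When $\phi\ge1$ and $\lambda$ is small, this has magnitude at least $\phi-2\eta(\phi+\lambda\theta_h)\ge\phi/2$. Its magnitude is also at most $|||\Sigma|||\,\|E\|_\infty$. ∎

*Proof of Theorem 1.* Put $a'=a+\delta/4$. Use the construction with inputs

$$\delta/4,\qquad u_0=\sqrt{2a}/\beta,\qquad u_1=\sqrt{2a'}/\beta .$$

Both covariances in (2) are positive definite with norm at most $2$. So (A3) holds with an absolute constant, and the sequence is regular by Lemma 1.

Attach to each observation the sign of its mixture component, and let $\bar\zeta$ be the mean sign on a machine. Then (3) holds with $u=\bar\zeta/\lambda$, where $\lambda\Xi$ is $\hat\Sigma$ minus its expectation given the signs.

Fix a matrix $F$ of Frobenius norm one. Given the signs, $\langle F,\lambda\Xi\rangle$ is a centered quadratic form in standard Gaussians. Its matrix has Frobenius norm at most $2/\sqrt n$ and spectral norm at most $2/n$. The Hanson–Wright inequality [14] gives

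$$\mathbb P(|\langle F,\lambda\Xi\rangle|>t)\le2\exp(-cn\min(t^2,t)).$$

This is at most $p^{-4}$ for $t=C_1\sqrt{\log p/n}$, with $C_1$ absolute.

Apply this bound on every machine to all coordinate matrices, and to a $1/2$-net of the Frobenius unit sphere of each base rectangle. There are at most $p$ rectangles, and the size of each net does not depend on $p$. By Hoeffding's inequality, we also have $|\bar\zeta|\le3\sqrt{\log p/n}$ except with probability $2p^{-9/2}$.

Set $\beta_0=\max(2C_1,3)/\eta$. Then $u_1\le\eta$, and with probability $1-O(1/p)$ all machines satisfy the conditions imposed on (3).

*Part 1.* Hoeffding's inequality gives $\mathbb P(|u|>u_0)\le2p^{-a}$. So all machines are quiet with probability tending to one, and $|||E|||=O(\lambda)$ on each. With $Q=\hat\Sigma-\Sigma$, expansion gives

$$\hat\Theta^d-\Theta=-\Theta Q\Theta-EQ\Theta-\Theta QE-E\hat\Sigma E. \tag{15}$$

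The last three terms have entries $O(\lambda^2)$. By Bernstein's inequality and a union bound, the average of $Q$ over the machines has entries $O(\sqrt{\log p/(Mn)})$. This proves part 1.

*Part 2.* Since $\log p\to\infty$ and $\log p=o(n)$, moderate deviations for independent signs [15, Theorem 3.7.1] give

$$\mathbb P(u\ge u_1)=\mathbb P\big(\bar\zeta\ge\sqrt{2a'\log p/n}\big)=p^{-a'+o(1)}. \tag{16}$$

The number of machines with $u\ge u_1$ is binomial with diverging mean. Hence a fraction $p^{-a'+o(1)}$ of the machines is active.

Fix $h\in V_T$. On each active machine, Lemma 1 gives $\phi\ge\lambda^2p^{1-\delta/4}\ge p^{1-\delta/4}/n$. Applying Lemma 3 to all machines yields

$$\bar\Theta_{hh}\le C-\frac{p^{2-a-3\delta/4+o(1)}}{n^2},$$

which proves the lower bound.

On active machines $\phi\to\infty$, so Lemma 3 gives $|\hat\Theta^d_{hh}|>\sqrt2\,\hat\Theta_{hh}$. This entry survives any threshold $\rho\le1$. Every other machine contributes at most $C$, whether or not it thresholds. The hub keeps any non-zero diagonal entry when $\tau\le1/2$, so the same bound holds for the thresholded estimator. ∎

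*Proof of Theorem 2.* Take $R=\lceil p^{\delta/4}\rceil$ independent copies of (2), each on $\lfloor p/R\rfloor$ variables, and add isolated variables as needed. Use the inputs

$$\delta/8,\qquad u_0=\sqrt{\delta/8}/\beta,\qquad u_1=\sqrt{\delta/4}/\beta .$$

Regularity is preserved under independent products. The concentration argument above applies to all copies at once.

By (16) with $a'=\delta/8$, each copy on each machine has $u\ge u_1$ independently with probability $p^{-\delta/8+o(1)}$. The probability that some machine has no such copy is at most $p\exp(-p^{\delta/8+o(1)})\to0$.

For $h$ in the top level of an active copy, $\phi\ge p^{1-\delta/2}/n$. Lemma 3 gives the first claim. By the pigeonhole principle, some copy is active on at least $M/R$ machines. For $h$ in the top level of that copy,

$$\bar\Theta_{hh}\le C-\frac{p^{2-\delta}}{4Rn^2},$$

which gives the second claim. ∎

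*Proof of Theorem 3.* We use two standard consequences of (A3). With probability tending to one, every machine satisfies $\|\hat\Sigma-\Sigma\|_\infty\le\lambda/2$ and

$$y^T\hat\Sigma y\le C(\|y\|_2^2+\lambda^2\|y\|_1^2)\quad\text{for all }y. \tag{17}$$

To see (17), put $k_0=\lfloor n/\log p\rfloor$. Bernstein's inequality and a net of size $e^{O(n)}$ bound $y^T\hat\Sigma y$ by a constant over all $k_0$-sparse unit vectors, with failure probability at most $e^{-n}$. For a general $y$, sort its coordinates by magnitude and split them into blocks of size $k_0$. The Euclidean norms of the blocks sum to at most $\|y\|_2+\|y\|_1/\sqrt{k_0}$, and (17) follows.

Since $D=-\Sigma E\hat\Theta^{-1}$, we have

$$\operatorname{tr}(DE)=-\operatorname{tr}(\Sigma E\hat\Theta^{-1}E)\le0 .$$

Outside $\mathcal S$, $D_{ij}E_{ij}\ge\lambda|E_{ij}|/2$. On $\mathcal S$, $D_{ij}E_{ij}\ge-3\lambda|E_{ij}|/2$. Hence $\sum_{i,j}|E_{ij}|\le4\sum_{\mathcal S}|E_{ij}|$.

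By (4) and $|||\Theta|||\le L\sqrt d$,

$$\|E_{\cdot j}\|_\infty\le C\lambda(1+\|E_{\cdot j}\|_1). \tag{18}$$

Summing (18) over $\mathcal S$ and using $\lambda\to0$ gives $\sum_{i,j}|E_{ij}|=O(\lambda p)$. Substituting this in (18) proves the first claim.

Put $x=\lambda^2p$. By symmetry of $E$ and (18),

$$\|E_{\cdot j}\|_2^2\le C\lambda\sum_i|E_{ij}|(1+\|E_{\cdot i}\|_1)\le C\lambda(1+\|E\|_\infty)\sum_{i,l}|E_{il}|=O(x+x^2).$$

Then (17) and Cauchy–Schwarz give $\|E\hat\Sigma E\|_\infty=O(x+x^2)$. Also $\|EQ\Theta\|_\infty=O(x)$. Averaging (15) over the machines proves the second claim. ∎
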